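# An Affine-Rank Approach to the Decipher Problem in Motif Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decipher problem, the noiseless case of Motif Discovery, asks for a small coding book of motifs with lengths in $[L_m,L_M]$ whose concatenations spell the given sequences. The atomic-norm relaxation of Yen et al. (2016) solves it when that relaxation has a unique solution. We ask what can be guaranteed without this assumption, and show that the minimum motif length decides the answer. For $L_m=1$ we give a deterministic polynomial-time 2-approximation when lengths are unbounded, and a 4-approximation under any bound $L_M$. To our knowledge, the former is the first constant-factor approximation for the combinatorial rank of a set of words. For $2\le L_m<L_M$, approximation within a logarithmic factor is NP-hard. The algorithms rest on a new relaxation that replaces counting by affine rank, which we prove exact for a weighted problem on labelled graphs.

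## 1. Introduction

**Decipher Problem** Let $\mathcal D=\{x_n\}_{n=1}^N$ be distinct nonempty sequences of total length $\ell$, and let $\Sigma$ be the set of letters they use. Given a window $1\le L_m\le L_M\le\infty$, a *coding book* is a set $Y$ of motifs with lengths in $[L_m,L_M]$ such that each $x_n$ is a concatenation of motifs. Such a concatenation is a *parse*. We study

$$K^*=\min\{|Y| : Y\text{ is a coding book for }\mathcal D\}.\tag{1}$$

Yen et al. (2016) treat this as the realizable case of Motif Discovery. In that case their relaxation gives each sequence a distribution over parses. Its atomic norm charges each motif the largest probability with which it is used at any one position, and adds up the charges. Their Theorem 1 recovers a coding book provided the relaxed solution is unique. However, their first decipher experiment already has two perfect solutions, and the theorem says nothing about such inputs.

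For the window $[1,\infty]$, $K^*$ is the *combinatorial rank* of $\mathcal D$, which is NP-hard to compute (Néraud, 1990). This fact underlies recent inapproximability results for tokenisation (Kastreva et al., 2026; Ion et al., 2026). A reduction in Bastan et al. (2026) turns a graph with $m$ edges and vertex cover number $\tau$ into an instance of rank $3m+\tau$. Applied to cubic graphs, it excludes an approximation scheme unless P = NP. On the algorithmic side, Hermelin et al. (2008) study weighted versions under the name *Minimum Substring Cover*, with ratios that grow with the length or number of the sequences. Canzar et al. (2012) give an exact branch-and-bound method. We know of no earlier constant-factor guarantee.

**Quotients of Labelled Graphs** A *labelled graph* $G$ has a finite vertex set $V$ and a nonempty edge set $E_a\subseteq V\times V$ for each $a\in\Sigma$. Write $|E|=\sum_a|E_a|$. A *quotient* is obtained by identifying vertices, after which edges with the same label, source and target count as one. For $w\ge1$, let

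$$c_w(G)=w|E|-|V|,\qquad \mathrm{OPT}_w(\Gamma)=\min_{G\text{ a quotient of }\Gamma}c_w(G).\tag{2}$$

For connected $\Gamma$, the case $w=1$ amounts to finding the least rank of a subgroup containing a given subgroup of a free group (Stallings, 1983). By a theorem of Jaikin-Zapirain (2024), this least rank equals a matrix rank over a skew field; see *Subgroup rigidity* (2026) for arbitrary base fields. That theorem is the closest earlier result and suggested our relaxation.

In this work, we show that (2) has an exact linear-algebraic relaxation for every $w>1$, and use it to solve (2) in polynomial time. A rounding scheme and a hardness reduction then determine which windows admit a constant-factor approximation of (1).

| Window | Result |
|---|---|
| $L_m=1,\ L_M=\infty$ | at most $2K^*-1$ motifs in polynomial time |
| $L_m=1$, any $L_M$ | at most $4K^*-3$ motifs in polynomial time |
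| $2\le L_m<L_M\le\infty$ | NP-hard within a factor $c\log\ell$ |
| $L_m=L_M$ | trivial, since the parse is forced |

We claim no novelty for exactness at $w=1$, and the lower bound behind the first row could also be drawn from Jaikin-Zapirain's theorem. The second row needs $w>1$, where the objective depends on word lengths as well as on the rank of a group. Our proof is elementary and does not use his theorem.

When $L_m=1$ the letters themselves form a coding book, so the algorithms matter for large alphabets, such as gene or domain identifiers. The hardness result also holds for binary sequences.

## 2. Problem Formulation

### 2.1. From Coding Books to Quotients

The *flower* $\Gamma_X$ of a set $X$ of words has a base vertex $o$ and, for each word, a directed cycle through $o$ that spells it. Different cycles meet only at $o$. Define the *excess* of a graph as $\operatorname{ex}(G)=|E|-|V|$, so that $\operatorname{ex}(\Gamma_X)=|X|-1$.

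**Lemma 1.** *The flower $\Gamma_{\mathcal D}$ has a quotient $R$ with excess $K^*-1$ and at most $K^*L_M$ edges.*

*Proof.* Let $Y$ be an optimal coding book and put $R=\Gamma_Y$. A parse of $x_n$ is a closed walk at the base of $R$. Choosing one parse per sequence gives a label-preserving map $\Gamma_{\mathcal D}\to R$. By minimality every motif is used, so the map is onto on vertices and edges. □

### 2.2. An Affine-Rank Relaxation

For a finite nonempty set $S$ of rational points, let $r(S)=1+\dim\operatorname{aff}(S)$. Given a labelled graph $\Gamma$ and a map $\varphi:V\to\mathbb Q^d$, put

$$\varphi(E_a)=\{(\varphi(u),\varphi(v)):(u,v)\in E_a\}\subseteq\mathbb Q^{2d}.$$

Let $G_\varphi$ be the quotient that identifies vertices with the same image. Its cost is $w\sum_a|\varphi(E_a)|-|\varphi(V)|$. We replace each cardinality by an affine rank:

$$\Phi_w(\varphi)=w\sum_{a\in\Sigma}r(\varphi(E_a))-r(\varphi(V)),\qquad \mathrm{REL}_w(\Gamma)=\min_{d,\varphi}\Phi_w(\varphi).\tag{3}$$

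The minimum exists because $\Phi_w$ takes finitely many values. Sending the vertices of a quotient $G$ to affinely independent points gives $\Phi_w(\varphi)\le c_w(G)$, so $\mathrm{REL}_w\le\mathrm{OPT}_w$.

In general, many edges can lie in one low-dimensional flat, and $\Phi_w(\varphi)$ can be far below $c_w(G_\varphi)$. Our main technical result is that this cannot happen at an optimum.

**Theorem 1 (Exactness).** *Let $w>1$ and let $\varphi$ minimize (3). Then $c_w(G_\varphi)\le\Phi_w(\varphi)$. In particular, $\mathrm{REL}_w(\Gamma)=\mathrm{OPT}_w(\Gamma)$ for every labelled graph $\Gamma$.*

The proof is in Appendix A.

## 3. Algorithm

Section 3.1 solves (2) using an oracle for the value of (3). Section 3.2 implements the oracle, and Section 3.3 turns the resulting graph into motifs. Throughout, $w=p/q$ with integers $p>q\ge1$.

### 3.1. Greedy Merging

**Algorithm 1** Greedy Merging

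```
input: a labelled graph Γ and a weight w > 1.
G := Γ.
while identifying some two vertices of G gives a graph G'
      with REL_w(G') = REL_w(Γ) do
    G := G'.
end while
output: G.
```

**Theorem 2 (Optimal Quotient).** *Algorithm 1 returns an optimal solution of (2) in deterministic time polynomial in $p$, $q$ and the size of $\Gamma$.*

*Proof.* By Theorem 1, $\mathrm{OPT}_w(G)=\mathrm{OPT}_w(\Gamma)$ holds throughout. If $c_w(G)$ exceeds this value, an optimal quotient of $G$ identifies some pair of vertices, and that pair passes the test. Hence the output is optimal. There are $O(|V|^3)$ oracle calls, each of which takes polynomial time by Section 3.2. □

### 3.2. Noncommutative Rank Oracle

For a space $\mathcal B$ of linear maps, let $\mathcal B(U)$ be the span of all images of a subspace $U$, and define

$$\operatorname{sh}(\mathcal B)=\max_U\big(\dim U-\dim\mathcal B(U)\big).$$

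We use the following published result. Given rational $n\times n$ matrices spanning $\mathcal B$, the number $\operatorname{sh}(\mathcal B)$, which is $n$ minus the *noncommutative rank*, can be computed in deterministic polynomial time (Ivanyos et al., 2018, Theorem 1.5; see also Garg et al., 2015). Rectangular matrices can be padded: a zero row leaves $\operatorname{sh}$ unchanged, and a zero column increases it by one. The reduction below is the usual one for quiver representations (see Huszar, 2021).

Given $\varphi$, let $F\subseteq\mathbb Q^V$ be spanned by its coordinate functions and the constant function. Every subspace containing the constants arises in this way. Define $s_a^*,t_a^*:\mathbb Q^V\to\mathbb Q^{E_a}$ by $(s_a^*f)(u,v)=f(u)$ and $(t_a^*f)(u,v)=f(v)$. Then

$$r(\varphi(V))=\dim F,\qquad r(\varphi(E_a))=\dim(s_a^*F+t_a^*F).$$

Let $H$ and $H_a$ be $\mathbb Q^V$ and $\mathbb Q^{E_a}$ modulo constants. Both maps descend to maps $H\to H_a$, and

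$$\mathrm{REL}_w=w|\Sigma|-1-\frac1q\max_{\bar F\subseteq H}\Big(q\dim\bar F-p\sum_a\dim(s_a^*\bar F+t_a^*\bar F)\Big).\tag{4}$$

Let $\mathcal B$ be spanned by the maps $H^q\to\bigoplus_aH_a^p$ that select one of the $q$ components, apply $s_a^*$ or $t_a^*$, and place the result in one of the $p$ copies of $H_a$. For $U\subseteq H^q$, let $\bar F$ be the sum of its $q$ projections. Then

$$U\subseteq\bar F^q,\qquad \mathcal B(U)=\mathcal B(\bar F^q)=\bigoplus_a(s_a^*\bar F+t_a^*\bar F)^p.$$

Therefore the maximum in (4) equals $\operatorname{sh}(\mathcal B)$.

### 3.3. Rounding Scheme

**Lemma 2.** *From a quotient $G$ of $\Gamma_{\mathcal D}$ one can compute in polynomial time*

*(a) a coding book for the window $[1,\ell]$ with at most $2\operatorname{ex}(G)+1$ motifs;*

*(b) for finite $L_M$, a coding book for $[1,L_M]$ with fewer than $3\operatorname{ex}(G)+1+|E|/L_M$ motifs.*

*Proof.* The graph $G$ is strongly connected, and every $x_n$ labels a closed walk at $o$. From now on we allow parallel edges, and words as labels.

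Suppose $v\ne o$ has in-degree one or out-degree one. Strong connectivity excludes a loop at $v$. To *eliminate* $v$, delete it and add one edge for each pair of an incoming and an outgoing edge, labelled by the concatenation. The numbers of vertices and edges both drop by one. This preserves the excess, strong connectivity, and the labels of closed walks at $o$. After any series of eliminations, each $x_n$ is therefore a concatenation of edge labels.

The eliminated vertices contain no directed cycle of $G$, since that cycle would have become a loop at the last of its vertices to be eliminated. Hence every label has length at most $|V|\le\ell$.

Let $v'$ and $e'=v'+\operatorname{ex}(G)$ denote the final numbers of vertices and edges.

(a) Eliminate vertices as long as possible. At the end, $o$ has out-degree at least one and every other vertex has out-degree at least two. Thus $e'\ge2v'-1$, which gives $e'\le2\operatorname{ex}(G)+1$. Output the labels.

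(b) Eliminate only vertices whose in-degree and out-degree are both one. The total label length remains $|E|$. At the end, $o$ has total degree at least two and every other vertex has total degree at least three. Thus $2e'\ge3v'-1$, which gives $e'\le3\operatorname{ex}(G)+1$. Cut each label of length $h$ into $\lceil h/L_M\rceil<1+h/L_M$ motifs of length at most $L_M$. □

**Theorem 3 (Approximation).** *For $L_m=1$, a coding book with at most $4K^*-3$ motifs can be found in deterministic time polynomial in $\ell$. If $L_M\ge\ell$, the bound improves to $2K^*-1$.*

*Proof.* Let $G$ be the output of Algorithm 1 on $\Gamma_{\mathcal D}$ for the weight chosen below, and let $R$ be as in Lemma 1. Then $c_w(G)\le c_w(R)$.

If $L_M\ge\ell$, take $w=1+1/(\ell+1)$. Then $c_w=\operatorname{ex}+|E|/(\ell+1)$, and the second term lies in $(0,1)$ for every quotient. So $\operatorname{ex}(G)\le K^*-1$, and Lemma 2(a) gives at most $2K^*-1$ motifs.

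Otherwise take $w=1+1/(3L_M)$. Then

$$3\operatorname{ex}(G)+|E|/L_M=3c_w(G)\le3c_w(R)\le3(K^*-1)+K^*.$$

Lemma 2(b) gives fewer than $4K^*-2$ motifs. In both cases $p,q=O(\ell)$. □

## 4. Hard Instances

We report no experiments, and instead give two families of instances. The first shows that $L_m=1$ is necessary in Theorem 3. The second shows that neither our relaxation nor the atomic norm can certify a factor below 2. Whether another method achieves a smaller factor remains open.

### 4.1. Motifs with a Minimum Length

**Theorem 4 (Hardness).** *For every fixed window with $2\le L_m<L_M\le\infty$, there is $c>0$ such that approximating $K^*$ within $c\log\ell$ is NP-hard. The same holds for binary sequences when the window is part of the input, even with $L_M=2L_m$.*

*Proof.* Take a Hitting Set instance with universe $U$ of size $u$ and optimum $\tau\ge1$. Approximating $\tau$ within some constant times the logarithm of the instance size is NP-hard (Raz & Safra, 1997). We construct data of polynomial length with

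$$16u^2\tau\le K^*\le16u^2(\tau+1),\tag{5}$$

which proves the theorem.

*Fixed window.* Write $L=L_m$. Take disjoint sets $A,B$ of $4u$ new letters each, and put $\hat e=e^{L-1}$ for $e\in U$. For each $(\alpha,\beta)\in A\times B$ and each set $C=\{e_1,\dots,e_k\}$ of the instance, include the sequence

$$\alpha\hat e_1\beta\hat e_1\;\alpha\hat e_2\beta\hat e_2\cdots\alpha\hat e_k\beta\hat e_k\;\alpha.\tag{6}$$

For the upper bound, take the $16u^2$ motifs $\gamma\hat e$ and $\hat e\gamma$ with $\gamma\in A\cup B$ and $e\in U$. Add $\alpha\hat e\beta$ for every pair $(\alpha,\beta)$ and every $e$ in an optimal hitting set. Each sequence then parses as motifs $\gamma\hat e$, followed by one motif $\alpha\hat e\beta$, followed by motifs $\hat e\gamma$.

For the lower bound, the length $2kL+1$ of (6) is not divisible by $L$. So every parse has a first motif longer than $L$. It starts at a multiple of $L$, and hence begins with $\alpha\hat e\beta$ or $\beta\hat e\alpha$ for some $e\in C$. The motif thus determines the triple $(\alpha,\beta,e)$. For each of the $16u^2$ pairs $(\alpha,\beta)$, the elements so obtained form a hitting set. This gives (5).

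*Binary alphabet.* Give each letter $z$ a distinct binary name $z_1\cdots z_h$, and encode it as $\langle z\rangle=11\,0z_1\,0z_2\cdots0z_h\,0$. In a concatenation of codewords, $11$ occurs only at the start of a codeword, so a factor determines the complete codewords it contains. With $g=2(2h+3)$, every factor of length $g$ contains at least one.

In (6), replace each $\gamma\in A\cup B$ by the block $\langle\gamma\rangle^{4u}$, of length $s=2ug$. Replace $\hat e$ by $\langle e\rangle^{8u}$, of length $2s$. Take $L=L_m=3s$ and $L_M=2L$. The upper bound is unchanged.

The sequence now has length $2kL+s$, so a parse has at most $2k\le2u$ motifs. Their surpluses $|y|-L$ sum to at least $s$, so there is a first motif with surplus at least $g$. The earlier motifs have total surplus at most $s-g$. This motif therefore starts in an $\alpha$- or $\beta$-block and contains at least $g$ symbols of it. It also contains the following $e$-block and at least $g$ symbols of the block after that. Its first three distinct complete codewords determine $(\alpha,\beta,e)$, and the lower bound follows as before. □

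### 4.2. The Factor Two

**Proposition 1.** *For every $k\ge1$ and $\varepsilon>0$ there are data with $K^*=2k+1$ for the window $[1,\infty]$, such that $\Gamma_{\mathcal D}$ has a quotient of excess $k$ and there is a fractional parse of atomic norm at most $k+1+\varepsilon$.*

*Proof.* Let $\Delta=k(4k^2+2k)$ and $T>k\Delta$. Over $2k+1$ distinct letters, take the sequences

$$b_0\,a_1^h\,b_1\,a_2^h\cdots a_k^h\,b_k,\qquad T\le h\le T+\Delta.$$

A cycle spelling $b_0\cdots b_k$, with a loop $a_i$ between $b_{i-1}$ and $b_i$, is a quotient of excess $k$.

The letters form a coding book of size $2k+1$. Suppose a coding book has at most $2k$ motifs, all of them factors of the data. Call $h$ *bad for $i$* if either

- some motif contains $b_{i-1}a_i^hb_i$, or
- $h=j+j'$, where one motif ends with $b_{i-1}a_i^j$ and one begins with $a_i^{j'}b_i$.

At most $2k+4k^2$ values are bad for each $i$, so one of the $\Delta+1$ values of $h$ is bad for no $i$. The parse of that sequence puts the letters $b_i$ in $k+1$ different motifs and also uses a power of each $a_i$. This needs $2k+1$ motifs, a contradiction.

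For the fractional parse, take $0\le j\le T$ and $0<i<k$, and define

$$y_{0,j}=b_0a_1^j,\qquad y_{i,j}=a_i^{T-j}b_ia_{i+1}^j,\qquad y_{k,j}=a_k^{T-j}b_k.$$

Parse the sequence with $h=T+\delta$ as $y_{0,j}\,y_{1,j-\delta}\cdots y_{k,j-k\delta}$, with $j$ uniform on $\{k\Delta,\dots,T\}$. The atomic norm is at most $(k+1)(T+1)/(T-k\Delta+1)$, which tends to $k+1$ as $T$ grows. □

## 5. Appendix A: Proof for Theorem 1

A *system* $P$ consists of finite-dimensional rational vector spaces $P_0$ and $P_a$ ($a\in\Sigma$), with linear maps $s_a,t_a:P_a\to P_0$. A *subsystem* consists of subspaces $U_0\subseteq P_0$ and $U_a\subseteq P_a$ with $s_aU_a+t_aU_a\subseteq U_0$. Tensor products of systems are formed space by space and map by map. A subscript $*$ ranges over $\{0\}\cup\Sigma$.

Fix $w>1$. Call $P$ *sparse* if every subsystem satisfies

$$w\sum_a\dim U_a\le\dim U_0.\tag{7}$$

All maps of a sparse system are injective. Otherwise a nonzero vector killed by $s_a$ or $t_a$ would generate a subsystem with $\dim U_a=1$ and $\dim U_0\le1$, violating (7).

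We show that an optimal $\varphi$ yields a sparse system and that sparsity passes to tensor powers. The tensor powers then control all affine dependencies among the points. This plan is modelled on tensor product theorems for semistable bundles. The symmetry argument in Lemma 4 follows Friedman's (2015) treatment of maximum excess. Lemma 5 is a weighted analogue of the twisting formula for $L^2$-Betti numbers (Boschheidgen & Jaikin-Zapirain, 2022).

Let $\varphi$ minimize (3), and write $S_0=\varphi(V)$ and $S_a=\varphi(E_a)$. Let $P^\varphi_*$ be the span of the differences of points of $S_*$. The two projections $\mathbb Q^d\times\mathbb Q^d\to\mathbb Q^d$ serve as $s_a,t_a$ and make $P^\varphi$ a system.

**Lemma 3 (Optimality).** *The system $P^\varphi$ is sparse.*

*Proof.* Given a subsystem $U$, compose $\varphi$ with a linear map whose kernel is $U_0$. Then $r(S_0)$ drops by $\dim U_0$, and $r(S_a)$ drops by

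$$\dim\big(P^\varphi_a\cap(U_0\times U_0)\big)\ge\dim U_a.$$

Since $\Phi_w$ cannot decrease, (7) holds. □

For the next lemma, fix matrices $g_a\in GL_k(\mathbb Q)$. Let $Z$ be a $k\times k$ matrix of indeterminates, and let $\mathbb K=\mathbb Q(Z)$. Let $\sigma_a$ be the field automorphism $f(Z)\mapsto f(Zg_a^{-1})$. It acts on $P_0\otimes\mathbb K$ through the second factor.

**Lemma 4 (Descent).** *Let $P$ be sparse. Suppose $\mathbb K$-subspaces $T_*\subseteq P_*\otimes\mathbb K$ satisfy $s_aT_a\subseteq T_0$ and $t_aT_a\subseteq\sigma_aT_0$ for all $a$. Then $w\sum_a\dim T_a\le\dim T_0$.*

*Proof.* Let $\mathbb L=\mathbb Q(Z_1,Z_2,\dots)$, where the $Z_i$ are independent matrices of indeterminates and $Z_1=Z$. Extend $\sigma_a$ by $Z_i\mapsto Z_ig_a^{-1}$ for all $i$. For an $\mathbb L$-subspace $T\subseteq P_0\otimes\mathbb L$, define

$$A_a(T)=\{\xi\in P_a\otimes\mathbb L: s_a\xi\in T,\ t_a\xi\in\sigma_aT\},$$

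$$\delta(T)=w\sum_a\dim A_a(T)-\dim T.$$

Since $T_a\otimes_{\mathbb K}\mathbb L\subseteq A_a(T_0\otimes_{\mathbb K}\mathbb L)$, it suffices to prove $\max\delta\le0$. The maximum exists because $\delta$ takes finitely many values.

We have $A_a(T\cap T')=A_a(T)\cap A_a(T')$ and $A_a(T+T')\supseteq A_a(T)+A_a(T')$. Hence

$$\delta(T\cap T')+\delta(T+T')\ge\delta(T)+\delta(T').$$

So the maximizers are closed under intersection, and there is a unique maximizer $T^\circ$ of least dimension.

A permutation of the matrices $Z_i$ is an automorphism of $\mathbb L$ that commutes with every $\sigma_a$, $s_a$ and $t_a$. It preserves $\delta$ and dimension, so it fixes $T^\circ$. It therefore fixes every entry of the reduced row echelon basis of $T^\circ$, taken with respect to a rational basis of $P_0$.

Each entry lies in $\mathbb Q(Z_1,\dots,Z_j)$ for some $j$. By permutation invariance it also lies in $\mathbb Q(Z_{j+1},\dots,Z_{2j})$, so it is a rational number. Thus $T^\circ=U_0\otimes\mathbb L$ for some subspace $U_0\subseteq P_0$.

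It follows that $\sigma_aT^\circ=T^\circ$ and $A_a(T^\circ)=U_a\otimes\mathbb L$, where $U_a=s_a^{-1}U_0\cap t_a^{-1}U_0$. Now (7) gives $\delta(T^\circ)\le0$. □

**Lemma 5 (Tensor Products).** *If $P$ is sparse and all maps $s'_a,t'_a$ of $P'$ are injective, then $P\otimes P'$ is sparse.*

*Proof.* Identify $P'_0$ with $\mathbb Q^k$; the case $k=0$ is trivial. By injectivity there are $g_a\in GL_k(\mathbb Q)$ with $t'_a=g_as'_a$.

Given a subsystem $U$ of $P\otimes P'$, put $W_0=U_0$ and $W_a=(1\otimes s'_a)U_a$. Then $W_*\subseteq P_*\otimes\mathbb Q^k$ has the same dimension as $U_*$, and

$$(s_a\otimes1)W_a\subseteq W_0,\qquad(t_a\otimes g_a)W_a\subseteq W_0.\tag{8}$$

View elements of $P_*\otimes\mathbb K^k$ as $k$-tuples with entries in $P_*\otimes\mathbb K$. For $B\in GL_k(\mathbb K)$, consider the tuples in $(1\otimes B)(W_*\otimes\mathbb K)$ whose first $j-1$ entries vanish. Let $W_*^j(B)$ be the space of their $j$-th entries. These spaces are the successive quotients of a filtration, so

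$$\sum_{j=1}^k\dim W_*^j(B)=\dim W_*.\tag{9}$$

The first inclusion in (8) gives $s_aW_a^j(Z)\subseteq W_0^j(Z)$. The second, together with the identity

$$(t_a\otimes1)(1\otimes Z)=(1\otimes Zg_a^{-1})(t_a\otimes g_a),$$

gives $t_aW_a^j(Z)\subseteq W_0^j(Zg_a^{-1})$. Since $W_0$ is defined over $\mathbb Q$, this last space equals $\sigma_aW_0^j(Z)$.

Lemma 4 therefore applies to the spaces $W_*^j(Z)$ for each $j$. Summing over $j$ and using (9) gives (7) for $U$. □

**Proof of Theorem 1.** Write $P=P^\varphi$. By Lemma 3, $P$ is sparse, so its maps and their tensor powers are injective. By Lemma 5, $P^{\otimes j}$ is sparse for every $j\ge2$.

Let $I_*^j$ be the space of weightings $\mu:S_*\to\mathbb Q$ such that $\sum_z\mu(z)f(z)=0$ for every polynomial $f$ of degree less than $j$. These spaces decrease with $j$, and by interpolation they vanish for large $j$. Affine functions restricted to $S_*$ form a space of dimension $r(S_*)$, so

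$$\dim I_*^2=|S_*|-r(S_*).\tag{10}$$

On $I_*^j$ define the moment map

$$m_j(\mu)=\sum_{z\in S_*}\mu(z)\,z^{\otimes j}.$$

It has three properties.

1. Its kernel is $I_*^{j+1}$, because the entries of $z^{\otimes j}$ are the monomials of degree $j$.
2. Its image lies in $P_*^{\otimes j}$. Indeed, fix $z_0\in S_*$. Replacing $z^{\otimes j}$ by $(z-z_0)^{\otimes j}$ changes each entry by a polynomial of degree less than $j$, so it does not change the sum.
3. Pushing $\mu\in I_a^j$ forward along $s_a:S_a\to S_0$ gives an element of $I_0^j$, because composition with a linear map does not raise degrees. The moment of this element is $s_a^{\otimes j}m_j(\mu)$. The same holds for $t_a$.

By properties 2 and 3, the images $m_j(I_*^j)$ form a subsystem of $P^{\otimes j}$. Property 1 and sparsity then give

$$w\sum_a\big(\dim I_a^j-\dim I_a^{j+1}\big)\le\dim I_0^j-\dim I_0^{j+1}.$$

Summing over $j\ge2$ and using (10), we obtain

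$$w\sum_a\big(|S_a|-r(S_a)\big)\le|S_0|-r(S_0).$$

Rearranging gives

$$c_w(G_\varphi)=w\sum_a|S_a|-|S_0|\le w\sum_ar(S_a)-r(S_0)=\Phi_w(\varphi).$$

Together with $\mathrm{REL}_w\le\mathrm{OPT}_w$, this proves the theorem. □
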